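\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textit{Lemma}}
\newtheorem{cor}{\textit{Corollary}}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{remark}{\textit{Remark}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Many Keys Make Tasks Partitioning Equivalent to Guessing and Source Coding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ashok Kumar et al.\ showed that Campbell coding, guessing, memoryless guessing and two tasks partitioning problems are asymptotically equivalent for an i.i.d.\ source on $m$ letters, when the number of keys $M_n$ is subexponential and at least $n\log_2 m+3$. We show that the right lower requirement is $M_n\to\infty$, and we quantify what the equivalence loses. Fix a moment $\rho>0$, a non-uniform i.i.d.\ source of full support, and subexponential $M_n$. The gap between the best partition and the R\'enyi entropy bound is linear in $n$ for constant $M_n$. For $1\ll M_n\ll\sqrt n$ it is asymptotic to $\frac{2\pi^2\rho\sigma^2}{1+\rho}\,n/M_n^2$, where $\sigma^2$ is the varentropy of the escort distribution. It has a positive limit, which we identify, when $M_n/\sqrt n$ has a positive finite limit, and it vanishes if and only if $M_n/\sqrt n\to\infty$. For $M_n\to\infty$, a partition built from the optimal guessing order alone achieves a gap of at most $(n\ln m)/M_n+\frac12\ln n+O(1)$. When the most likely letter is unique, neither coefficient can be lowered for all i.i.d.\ sources sharing that order.
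\end{abstract}

\section{Introduction}
R\'enyi entropy answers many questions in which a moment of the effort needed to identify a random object is to be minimized. For a distribution $P$ on a finite set and $\alpha\in(0,1)$, it is
\[
H_\alpha(P):=\frac1{1-\alpha}\ln\sum\nolimits_x P(x)^\alpha .
\]
The moment of order $\rho>0$ corresponds to $\alpha=1/(1+\rho)$. Campbell \cite{Campbell} found this for exponential moments of code lengths, Ar{\i}kan \cite{Arikan} for the number of guesses, and Huleihel et al.\ \cite{Huleihel} for a guesser without memory. Bunte and Lapidoth \cite{BL} found it for tasks that share $M$ keys, where pressing a key executes every task assigned to it.

Solutions of these problems can also be converted into one another. Hanawal and Sundaresan \cite{HS} related guessing functions to codes, and Bracher et al.\ \cite{BHL} related them to partitions. Ashok Kumar et al.\ \cite{KSTKM} added an ordered tasks problem and proved that the five problems are equivalent: an asymptotically optimal solution of one yields such a solution of each of the others. Their theorem concerns i.i.d.\ strings of length $n$ over $m$ letters. It assumes
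\begin{equation}\label{eq:old}
M_n\ge n\log_2m+3,\qquad \ln M_n=o(n),
\end{equation}
and optimality means attaining the R\'enyi entropy bound to within $o(n)$.

The first condition in \eqref{eq:old} comes from \cite[Th.~I.1]{BL}, and the conversion in \cite[Th.~8]{BHL} also needs a number of keys of order at least $n$. Less is known with fewer keys. Choosing the base $m^{2n/M}$ in \cite[Prop.~III.2]{BL} shows that, for subexponential $M\ge5$, the best partition exceeds the R\'enyi bound by $O(1+n/M)$. We know of no better upper estimate in this range, and of no earlier asymptotic lower estimate on the excess other than zero. Optimal partitions for a given distribution are constructed in \cite{LP}, and refined asymptotics for the variant that allows errors are given in \cite{ST}.

\subsection{Our Contribution}
Throughout, the alphabet is finite and $\rho>0$ is fixed.
\begin{itemize}
\item For non-uniform i.i.d.\ sources of full support and subexponential $M_n$, Theorem~\ref{th:gap} gives the behaviour of the excess in all four regimes of $M_n$. Below $\sqrt n$ keys its order is $n/M_n^2$, rather than $n/M_n$, and we find the constant. Tasks partitioning matches memoryless guessing up to a factor $1+o(1)$ exactly when $M_n/\sqrt n\to\infty$.
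\item Theorem~\ref{th:range} proves the five-way equivalence for arbitrary sources, with \eqref{eq:old} replaced by $M_n\to\infty$ and $\ln M_n\le H_\alpha(P_n)+o(n)$. This half is a short extension of known conversions. The other half shows that $M_n\to\infty$ is necessary for every non-uniform i.i.d.\ source of full support.
\item For such sources with a unique most likely letter, and subexponential $M_n\to\infty$, Theorem~\ref{th:price} finds the leading terms of the loss incurred when a partition must be built from the optimal guessing function alone.
\end{itemize}
Section~\ref{sec:general} sets up a common measure of performance and the estimates needed for it. Section~\ref{sec:problems} recalls the five problems. Section~\ref{sec:few} treats tasks partitioning with few keys, Section~\ref{sec:connection} treats the equivalence, and Section~\ref{sec:summary} concludes.

\section{A General Measure of Redundancy}\label{sec:general}
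Let $|\X|=m\ge2$ and $\alpha=1/(1+\rho)$. Let $P_n$ be a distribution on $\X^n$, and let $Q_n\propto P_n^\alpha$ be its escort distribution. The \emph{redundancy} of a positive function $\psi$ on $\X^n$ is
\[
r(\psi):=\frac1\rho\ln\E_{P_n}[\psi(X^n)^\rho]-H_\alpha(P_n).
\]
Since $P_n=e^{\rho H_\alpha(P_n)}Q_n^{1+\rho}$, H\"older's inequality gives, for every nonempty $W\subseteq\X^n$,
\begin{equation}\label{eq:holder}
e^{\rho r(\psi)}=\sum_xQ_n(x)\big(Q_n(x)\psi(x)\big)^\rho\ge Q_n(W)^{1+\rho}\Big(\sum_{x\in W}\frac1{\psi(x)}\Big)^{-\rho}.
\end{equation}
The case $W=\X^n$ is \cite[Prop.~1]{KSTKM}.

\subsection{Estimates for Memoryless Sources}
We call the source \emph{regular} if $P_n$ is the $n$-fold product of a non-uniform distribution $P$ of full support. Assume this for the rest of the section. Then $Q_n$ is the product of $Q\propto P^\alpha$, and $\max_xQ_n(x)$ is exponentially small. Put
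\[
\mu:=H(Q),\qquad \sigma^2:=\mathrm{Var}_Q[\ln Q(X)]>0,\qquad S(x):=-\ln Q_n(x)-n\mu ,
\]
where $H$ is Shannon entropy in nats. Under $Q_n$, $S$ is a sum of $n$ bounded, centred i.i.d.\ variables. For an interval $J$, the \emph{slab} $B(J)$ is $\{x:S(x)\in J\}$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. The first lemma is standard.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] If $J$ has length at most $1$ and distance at least $s$ from $0$, then $Q_n(B(J))\le Cn^{-1/2}e^{-cs^2/n}$.
\item[(b)] There is $T_0$ such that, for any $w_n=o(n)$, uniformly in $|s|\le w_n$,
\[
\ln Q_n\big(B([s,s+T_0))\big)=-\tfrac12\ln n-(1+o(1))\frac{s^2}{2n\sigma^2}+O(1).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\textit{Part (a):} Split $S$ into independent sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If $S\in J$, one of them has absolute value at least $s/2$. By Hoeffding's inequality this has probability at most $2e^{-cs^2/n}$. Given that sum, the other must fall in a prescribed interval of length at most $1$, which has probability at most $Cn^{-1/2}$ by the Berry--Esseen theorem.

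\textit{Part (b):} Let $\Lambda$ be the cumulant generating function of one summand, and solve $n\Lambda'(\xi)=s$. Uniformly, $\xi\to0$ and $\xi s-n\Lambda(\xi)=(1+o(1))s^2/(2n\sigma^2)$. Under the product law $\tilde Q_n:=Q_ne^{\xi S-n\Lambda(\xi)}$, $S$ has mean $s$ and variance $(1+o(1))n\sigma^2$. By Berry--Esseen, $\sqrt n\,\tilde Q_n(B([s,s+T_0)))$ differs from $T_0/(\sigma\sqrt{2\pi})$ by at most $C+o(1)$, with $C$ independent of $T_0$. For large $T_0$ it is therefore bounded away from $0$ and $\infty$. On this slab $Q_n/\tilde Q_n=e^{n\Lambda(\xi)-\xi s+o(1)}$, and the claim follows.
\end{IEEEproof}

Define the \emph{cost} of a set $B\subseteq\X^n$ by
\[
\kappa(B):=|B|^\rho\sum\nolimits_{x\in B}Q_n(x)^{1+\rho}.
\]
It is superadditive: disjoint subsets of $B$ have total cost at most $\kappa(B)$. Let $J$ have length $d$. On $B(J)$ the values of $Q_n$ differ by a factor of at most $e^d$, so
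\begin{equation}\label{eq:slabup}
\kappa(B(J))\le e^{\rho d}Q_n(B(J))^{1+\rho}.
\end{equation}
If $d\ge T_0$, let $J_-$ and $J_+$ be the subintervals of length $T_0$ at the left and right ends of $J$. Counting only $B(J_+)$ in the first factor of $\kappa$, and only $B(J_-)$ in the second, gives
\begin{equation}\label{eq:slablow}
\kappa(B(J))\ge e^{\rho(d-2T_0)}Q_n(B(J_+))^\rho\,Q_n(B(J_-)).
\end{equation}

\begin{lemma}\label{lem:tail}
There are constants $C_0,C$ such that, for all $s>0$, every subset of $\{|S|\ge s\}$ can be partitioned into at most $2C_0n/s$ sets, each of cost at most $Cn^{-(1+\rho)/2}$.
\end{lemma}
\begin{IEEEproof}
Take $C_0$ so that $|S|\le C_0n$ and $C_0\ge4/c$, with $c$ from Lemma~\ref{lem:local}(a). The intervals $J=(C_0n/(j+1),C_0n/j]$, $1\le j\le C_0n/s$, and their reflections cover the required values of $S$. If such an interval has distance $a$ from $0$, its length satisfies $d\le2a^2/(C_0n)$. By \eqref{eq:slabup}, Lemma~\ref{lem:local}(a) and $d+1\le e^d$,
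\[
\kappa(B(J))\le Cn^{-(1+\rho)/2}\exp\{(1+2\rho)d-(1+\rho)ca^2/n\},
\]
and the exponent is not positive. Intersect these slabs with the given subset.
\end{IEEEproof}

\section{Problem Statements and Known Results}\label{sec:problems}
In this section $P_n$ is arbitrary. Each problem asks to minimize $r(\psi)$ over a class of functions.

\subsection{Coding and Guessing}
In \emph{Campbell's coding problem}, $\psi=2^L$ for integer code lengths with $\sum_x2^{-L(x)}\le1$. In \emph{Ar{\i}kan's guessing problem}, $\psi=G$ is a bijection from $\X^n$ to $\{1,\dots,m^n\}$; it is optimal when it lists the strings in order of nonincreasing probability. In \emph{memoryless guessing}, guesses are drawn independently from a distribution $\widehat P$, and $\psi=1/\widehat P$. For integer $\rho$, $\E[\psi^\rho]$ is then the factorial moment studied in \cite{Huleihel}; we use the same objective for all $\rho>0$. Its least redundancy is $0$, attained by $\widehat P=Q_n$.

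\subsection{Tasks Partitioning}
Partition $\X^n$ into at most $M$ cells, and let $A(x)$ be the size of the cell containing $x$. In the \emph{tasks partitioning problem}, $\psi=MA$. In the \emph{ordered tasks partitioning problem}, each cell is also ordered, $N(x)$ is the position of $x$ in its cell, and $\psi=MN$.

We have $\sum_x1/\psi(x)\le1$ for coding, memoryless guessing and tasks partitioning, and $\sum_x1/\psi(x)\le1+n\ln m$ for the other two problems. By \eqref{eq:holder}, $r(\psi)\ge0$ in the former cases and $r(\psi)\ge-\ln(1+n\ln m)$ in the latter. A sequence of solutions is \emph{asymptotically optimal} if $r(\psi_n)=o(n)$. Under \eqref{eq:old} this is the notion used in \cite{KSTKM}.

For tasks partitioning, the identity in \eqref{eq:holder} reads
\begin{equation}\label{eq:cost}
e^{\rho r(MA)}=M^\rho\sum\nolimits_{\text{cells }B}\kappa(B).
\end{equation}
Fix an optimal guessing function $G$. A \emph{run} is a set of strings with consecutive values of $G$; for a regular source, every slab is a run. A partition is \emph{sorted} if its cells are runs of nondecreasing size. Part (a) below is the usual rearrangement argument (cf.\ \cite{LP}).

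\begin{lemma}\label{lem:sort}
\begin{enumerate}
\item[(a)] Replacing a partition by the sorted one with the same cell sizes does not increase $\E[A^\rho]$ under any distribution for which $G$ is optimal.
\item[(b)] If $B_1,\dots,B_k$ are disjoint runs, every partition into at most $M$ cells has total cost at least $(k-M)\min_j\kappa(B_j)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The new function $A$ is the nondecreasing rearrangement of the old one, while the probabilities are nonincreasing in $G$. This gives (a). A sorted partition has fewer than $M$ cuts, so at least $k-M$ of the runs lie within single cells. Superadditivity gives (b).
\end{IEEEproof}

\section{Tasks Partitioning with Few Keys}\label{sec:few}
Let the source be regular, and let
\[
R_n(M):=\min_A\frac1\rho\ln\E_{P_n}[A(X^n)^\rho]-\big(nH_\alpha(P)-\ln M\big)
\]
be the least redundancy with $M$ keys. Two quantities appear in the result.

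The first is built from $E(t):=\min\{D(W\|P):H(W)\ge t\}$, where $D$ is relative entropy. This function is continuous and nondecreasing on $[0,\ln m]$. Put
\begin{equation}\label{eq:deltaM}
\delta_M:=\min_{0=t_0\le t_1\le\dots\le t_M=\ln m}\ \max_{1\le i\le M}\Big\{t_i-\frac{E(t_{i-1})}\rho\Big\}-H_\alpha(P).
\end{equation}

For the second, let $h$ be the largest positive number such that all differences $\ln Q(a)-\ln Q(a')$ lie in $h\mathbb Z$, and let $h=0$ if there is none. Put $y_0(u):=u$ and $y_h(u):=h\lfloor u/h\rfloor$ for $h>0$. For an interval $I$ and $a,\lambda>0$, define
\[
\omega(I):=\Big(\int_Ie^{y_h(u)}du\Big)^\rho\int_Ie^{-\rho y_h(u)}du,\qquad
F_T(a,\lambda):=\inf\sum\nolimits_I\big(a\,\omega(I)+\lambda\big).
\]
The infimum is over finite partitions of $[0,T]$ into intervals, and $T$ ranges over the positive multiples of $h$ (of $1$ if $h=0$). Since $\omega$ is superadditive and invariant under shifts by such $T$, we have $F_{T+T'}\le F_T+F_{T'}\le F_{T+T'}+\lambda$. By Fekete's lemma, $\ell:=\lim_{T\to\infty}F_T/T$ exists, and
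\begin{equation}\label{eq:fekete}
\ell\le F_T/T\le\ell+\lambda/T .
\end{equation}
If $h=0$, then $\omega(I)=g(|I|)$, and so
\begin{equation}\label{eq:g}
\ell(a,\lambda)=\min_{d>0}\frac{a\,g(d)+\lambda}d,\qquad g(d):=\frac{(e^d-1)^\rho(1-e^{-\rho d})}\rho .
\end{equation}
With $\varphi$ the standard normal density, put, for $\nu>0$,
\[
\Gamma(\lambda):=\int_{\mathbb R}\ell\big(\varphi(z)^{1+\rho},\lambda\big)dz,\qquad
\Gamma^*(\nu):=\sup_{\lambda>0}\{\Gamma(\lambda)-\lambda\nu\},\qquad
\Psi(\nu):=\ln\nu+\frac1\rho\ln\Gamma^*(\nu).
\]
The function $\Psi$ depends only on $\rho$ and $h$.

\begin{theorem}\label{th:gap}
Let the source be regular and $\ln M_n=o(n)$.
\begin{enumerate}
\item[(a)] If $M_n=M$ is constant, then $R_n(M)/n\to\delta_M$, and $\delta_M>0$.
\item[(b)] If $M_n\to\infty$ and $M_n/\sqrt n\to0$, then
\[
R_n(M_n)=(1+o(1))\,\frac{2\pi^2\rho\,\sigma^2}{1+\rho}\cdot\frac n{M_n^2}.
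\]
\item[(c)] If $M_n/(\sigma\sqrt n)\to\nu\in(0,\infty)$, then $R_n(M_n)\to\Psi(\nu)$, and $0<\Psi(\nu)<\infty$.
\item[(d)] If $M_n/\sqrt n\to\infty$, then $R_n(M_n)\to0$.
\end{enumerate}
\end{theorem}

We prove the parts in turn, writing $M$ for $M_n$. Each proof also applies along a subsequence.

\subsection{A Constant Number of Keys}
\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(a)]
We use the error exponent of fixed-length source coding \cite[Ch.~2]{CK}: if $n^{-1}\ln(k_n+1)\to t\in[0,\ln m)$, then $n^{-1}\ln P_n(G>k_n)\to-E(t)$.

Given thresholds $t_i$, cut the list at $k_0=0$ and $k_i=\lfloor e^{nt_i}\rfloor$, $i\ge1$. Cell $i$ contributes at most $k_i^\rho P_n(G>k_{i-1})$ to $\E[A^\rho]$, and it is empty if $t_{i-1}=\ln m$. This proves the upper bound.

Conversely, take any sequence of sorted partitions, with cuts $0=k_0\le\dots\le k_M=m^n$ and any empty cells placed first. Pass to a subsequence on which $n^{-1}\ln(k_i+1)\to t_i$ for each $i$. The sizes are nondecreasing, so $A(x)\ge(k_i+1)/(M+1)$ whenever $G(x)>k_{i-1}$. Hence
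\begin{equation}\label{eq:fixedlow}
\liminf\frac1{n\rho}\ln\E[A^\rho]\ge t_i-\frac{E(t_{i-1})}\rho
\end{equation}
for every $i$ with $t_{i-1}<\ln m$. The remaining terms in \eqref{eq:deltaM} do not exceed the term of the first index with $t_i=\ln m$. This proves the lower bound.

Finally, $\mu<\ln m$, and $E(\mu)\le D(Q\|P)=\rho(\mu-H_\alpha(P))$. For minimizing thresholds choose $i$ with $t_{i-1}\le\mu<t_i$. Then $t_i-E(t_{i-1})/\rho>\mu-E(\mu)/\rho\ge H_\alpha(P)$, so $\delta_M>0$.
\end{IEEEproof}

\subsection{Fewer Than $\sqrt n$ Keys}
We use one grid of slabs of nearly equal logarithmic cost for both bounds. Its points approximately follow a recursion $s\mapsto s+\text{const}+\text{const}\cdot s^2$. The tangent substitution that solves it is familiar from the study of intermittency \cite{PM}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(b)]
Put $u:=n/M^2\to\infty$ and $b:=(1+\rho)/(2\rho\sigma^2)$. We must show $R_n(M)/u\to\pi^2/b$. Fix $\tau>0$ and $\theta\in(0,\pi/2)$, and let
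\[
k:=\lfloor\tau M\rfloor,\qquad\Delta:=\frac{2\theta}k,\qquad s_j:=\frac{n\Delta}b\tan(-\theta+j\Delta),\quad 0\le j\le k .
\]
Uniformly in $j$, we have $s_j=O(n/M)=o(n)$ and, by Taylor's formula,
\begin{equation}\label{eq:step}
s_{j+1}-s_j=\frac{n\Delta^2}b+\frac{b\,s_j^2}n+o(u).
\end{equation}
These lengths are of order $u$. On $J_j:=[s_j,s_{j+1})$ we have $s^2/n=s_j^2/n+o(u)=O(u)$. Cover $J_j$ by $O(u)$ intervals of length $T_0$. Lemma~\ref{lem:local}(b) shows that $B(J_j)$ and its two end slabs each have $Q_n$-probability $n^{-1/2}\exp\{-s_j^2/(2n\sigma^2)+o(u)\}$. Insert this and \eqref{eq:step} in \eqref{eq:slabup} and \eqref{eq:slablow}. The terms in $s_j^2$ cancel by the choice of $b$. Since $(M/\sqrt n)^{1+\rho}=e^{o(u)}$, we get, uniformly in $j$,
\begin{equation}\label{eq:equal}
M^{1+\rho}\kappa(B(J_j))=\exp\Big\{\rho u\Big(\frac{4\theta^2}{\tau^2b}+o(1)\Big)\Big\}.
\end{equation}

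For the lower bound take $\tau>1$, so that $k-M$ is of order $M$. Lemma~\ref{lem:sort}(b), \eqref{eq:cost} and \eqref{eq:equal} give $\liminf R_n(M)/u\ge4\theta^2/(\tau^2b)$. Let $\tau\downarrow1$ and $\theta\uparrow\pi/2$.

For the upper bound take $\tau<1$. Use the $k$ slabs as cells, and partition the remaining strings by Lemma~\ref{lem:tail}. This adds at most $2C_0n/s_k=C_0bk/(\theta\tan\theta)$ cells, which is at most $(1-\tau)M$ if $\theta$ is close enough to $\pi/2$. Each added cell has $M^{1+\rho}\kappa=o(1)$. Thus \eqref{eq:cost} and \eqref{eq:equal} give $\limsup R_n(M)/u\le\pi^2/(\tau^2b)$. Let $\tau\uparrow1$.
\end{IEEEproof}

\subsection{The Critical Number of Keys}
Here we replace the constraint on the number of cells by a charge per cell, a device also used in high-rate quantization \cite{GLL}. Put $v:=\sigma\sqrt n$ and
\[
\Gamma_n(\lambda):=\min\frac1v\sum\nolimits_{\text{cells }B}\big(v^{1+\rho}\kappa(B)+\lambda\big),
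\]
where the minimum is over all partitions of $\X^n$.

\begin{lemma}\label{lem:Gamma}
The function $\Gamma$ is finite, concave and differentiable on $(0,\infty)$, and $\Gamma'$ takes every positive value. Moreover, $\Gamma^*$ is finite and continuous on $(0,\infty)$, and $\Gamma^*(\nu)>\nu^{-\rho}$.
\end{lemma}
\begin{IEEEproof}
For $|I|=d$, H\"older's inequality and $u-h\le y_h(u)\le u$ give $d^{1+\rho}\le\omega(I)\le d^{1+\rho}e^{\rho(d+h)}$. If $d\ge1$, integrating only over the last and first unit of $I$ gives $\omega(I)\ge e^{\rho(d-2-h)}$. For every $d>0$,
\begin{equation}\label{eq:ell}
\inf_I\frac{a\,\omega(I)+\lambda}{|I|}\le\ell(a,\lambda)\le a\,d^\rho e^{\rho(d+h)}+\frac\lambda d ,
\end{equation}
where the upper bound uses intervals of length $d$. Taking $d=d_0+z^2/4$ shows that $\Gamma(\lambda)\le C(d_0)+2\pi\lambda/\sqrt{d_0}$ for every $d_0>0$. So $\Gamma$ is finite and $\Gamma(\lambda)/\lambda\to0$ as $\lambda\to\infty$. Also $\Gamma(0+)=0$, by \eqref{eq:ell} and dominated convergence.

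We have $\ell(a,\lambda)=a\,\ell(1,\lambda/a)$. The function $\ell(1,\cdot)$ is concave, so it is differentiable outside a countable set. For fixed $\lambda$, the integrand of $\Gamma$ is therefore differentiable at $\lambda$ for all but countably many $z$. Its difference quotients are monotone and integrable, so $\Gamma$ is differentiable as well as concave.

Put $\Gamma_0(\lambda):=\min_{y>0}(y^{-\rho}+\lambda y)$, a positive multiple of $\lambda^{\rho/(1+\rho)}$. The bound $\omega(I)\ge|I|^{1+\rho}$ in \eqref{eq:ell} gives $\ell(\varphi(z)^{1+\rho},\lambda)\ge\varphi(z)\Gamma_0(\lambda)$. For large $|z|$, treating $|I|\le z^4$ and $|I|>z^4$ separately gives the larger bound $\lambda/z^4$. Hence $\Gamma>\Gamma_0$. It follows that $\Gamma'(0+)=\infty$. The continuous function $\Gamma'$ tends to $0$ at infinity, so it takes every positive value. Consequently $\Gamma^*$ is finite, and being convex it is continuous. Finally, at $\lambda=\rho\nu^{-1-\rho}$ we get $\Gamma^*(\nu)>\Gamma_0(\lambda)-\lambda\nu=\nu^{-\rho}$.
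\end{IEEEproof}

\begin{lemma}\label{lem:conv}
For every $\lambda>0$, $\Gamma_n(\lambda)\to\Gamma(\lambda)$.
\end{lemma}
\begin{IEEEproof}
If $h>0$, the values of $S$ lie in a translate of $h\mathbb Z$, and we take the points $s$ below from that translate. The lattice and non-lattice local limit theorems \cite[Sec.~3.5]{Durrett} say that, if $s/v\to z$ and $J$ is a fixed bounded interval, then
\begin{equation}\label{eq:llt}
v\,Q_n(B(s+J))\to\varphi(z)\,\mathrm{Leb}\{u:y_h(u)\in J\}.
\end{equation}
Fix $T$. For $W=B([s,s+T))$, let $f(W)$ be the minimum of $\sum_B(v^{1+\rho}\kappa(B)+\lambda)$ over partitions of $W$. We claim that
\begin{equation}\label{eq:block}
f(W)\to F_T(\varphi(z)^{1+\rho},\lambda)\qquad\text{if }s/v\to z .
\end{equation}
Lay out the strings of $W$ along $[0,T]$ in the order of $G$, giving $x$ a segment of length $TQ_n(x)/Q_n(W)$. Let $Y_n$ equal $S(x)-s$ on that segment. Up to scaling of its argument, $Y_n$ is the quantile function of $S-s$ given $W$. By \eqref{eq:llt}, $Y_n\to y_h$ almost everywhere, and $0\le Y_n\le T$. A run $B\subseteq W$ that occupies the interval $I$ satisfies
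\[
v^{1+\rho}\kappa(B)=\Big(\frac{vQ_n(W)}T\Big)^{1+\rho}\Big(\int_Ie^{Y_n}\Big)^\rho\int_Ie^{-\rho Y_n}=\varphi(z)^{1+\rho}\omega(I)+o(1),
\]
uniformly in $I$. By rearrangement, $f(W)$ is attained by a partition into runs. On both sides of \eqref{eq:block} only a bounded number of pieces need be considered, since each is charged $\lambda$ and a single piece has bounded value. The longest segment has length $o(1)$, and $\omega$ is uniformly continuous in the endpoints. Rounding cuts to segment boundaries now proves \eqref{eq:block}. As this holds along every sequence and $F_T$ is continuous in its first argument, the convergence is uniform for bounded $s/v$.

Fix $K>0$ and cover $\{|S|\le Kv\}$ by $2Kv/T+O(1)$ consecutive slabs $W$ of this kind. By \eqref{eq:block},
\[
\frac1v\sum_Wf(W)\to\int_{-K}^K\frac{F_T(\varphi(z)^{1+\rho},\lambda)}T\,dz=:\Gamma_{K,T}.
\]
Partition each $W$ optimally and the remaining strings by Lemma~\ref{lem:tail}. This gives $\limsup\Gamma_n(\lambda)\le\Gamma_{K,T}+C(1+\lambda)/K$, with $C$ independent of $K$ and $T$. Conversely, intersect a sorted minimizer with the slabs $W$. This adds at most one cell per slab and does not increase the total cost, so $\liminf\Gamma_n(\lambda)\ge\Gamma_{K,T}-2K\lambda/T$. Let $T\to\infty$, using \eqref{eq:fekete}, and then $K\to\infty$.
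\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(c)]
Let $V_n$ be the minimum of $v^\rho\sum_B\kappa(B)$ over partitions into at most $M$ cells, so that $e^{\rho R_n(M)}=(M/v)^\rho V_n$. For every $\lambda$ we have $V_n\ge\Gamma_n(\lambda)-\lambda M/v$. Hence $\liminf V_n\ge\Gamma^*(\nu)$.

Now take $0<\nu'<\nu$, choose $\lambda$ with $\Gamma'(\lambda)=\nu'$, and let a minimizer for $\Gamma_n(\lambda)$ have $k_n$ cells. For all $\lambda'>0$,
\[
\Gamma_n(\lambda')\le\Gamma_n(\lambda)+(\lambda'-\lambda)k_n/v .
\]
Letting $n\to\infty$ and then $\lambda'\to\lambda$ from each side gives $k_n/v\to\nu'$. So $k_n\le M$ eventually, and $\limsup V_n\le\Gamma(\lambda)-\lambda\nu'=\Gamma^*(\nu')$. Let $\nu'\uparrow\nu$. Lemma~\ref{lem:Gamma} gives $V_n\to\Gamma^*(\nu)$ and $0<\Psi(\nu)<\infty$.
\end{IEEEproof}

\subsection{More Than $\sqrt n$ Keys}
\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(d)]
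Note that $M\max_xQ_n(x)\to0$. Fix $\epsilon\in(0,1)$ and $K\ge8C_0/\epsilon$. Cover $\{|S|\le K\sqrt n\}$ by $O(\sqrt n)$ disjoint slabs of length $\epsilon$. Split each nonempty slab $B$ as evenly as possible into $\lceil(1-\epsilon)MQ_n(B)\rceil$ parts. This uses at most $(1-\epsilon)M+O(\sqrt n)$ cells, and on them
\[
MA(x)Q_n(x)\le\frac{|B|Q_n(x)}{(1-\epsilon)Q_n(B)}+MQ_n(x)\le\frac{e^\epsilon}{1-\epsilon}+o(1).
\]
Lemma~\ref{lem:tail} divides the remaining strings into at most $2C_0\sqrt n/K$ sets $B$. Split each as evenly as possible into $\lceil M/\sqrt n\rceil$ parts. For large $n$ this uses at most $\epsilon M/2$ cells, so the total is at most $M$. On these cells $MA\le\sqrt n|B|+M$, and their contribution to the sum in \eqref{eq:holder} is at most
\[
2^\rho n^{\rho/2}\sum\nolimits_B\kappa(B)+o(1)\le C/K+o(1).
\]
Let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$, and recall that $R_n(M)\ge0$.
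\end{IEEEproof}

Every subsequence of $(M_n)$ has a further subsequence in one of the four regimes. This gives the following.

\begin{cor}\label{cor:thresholds}
For a regular source and $\ln M_n=o(n)$, we have $R_n(M_n)=O(1+n/M_n^2)$, and
\begin{align*}
R_n(M_n)=o(n)&\iff M_n\to\infty,\\
R_n(M_n)=O(1)&\iff\liminf M_n/\sqrt n>0,\\
R_n(M_n)\to0&\iff M_n/\sqrt n\to\infty .
\end{align*}
\end{cor}

\section{Operational Connection Among the Problems}\label{sec:connection}

\subsection{Range of the Equivalence}
All our conversions pass through guessing. Parts (a)--(c) below collect arguments from \cite{HS}, \cite[Lem.~5 and Th.~8]{BHL} and \cite{KSTKM}. Part (d) adapts the dyadic grouping of ranks in \cite{BHL} to any number of keys.

\begin{proposition}\label{prop:convert}
For all $n,M\ge1$, the following can be constructed without knowing $P_n$ or $\rho$.
\begin{enumerate}
\item[(a)] From a solution $\psi$ of any of the five problems, a guessing function $G\le\psi$.
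\item[(b)] From $G$, a code and a memoryless guesser, each with $\psi\le2(1+n\ln m)G$.
\item[(c)] From $G$, an ordered partition with $MN\le M+G$.
\item[(d)] From $G$, a partition with $MA\le M+(n\ln m)\,m^{n/M}G$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\textit{Part (a):} Guess in order of nondecreasing $\psi$. It suffices to show $|\{y:\psi(y)\le\psi(x)\}|\le\psi(x)$. This is clear for guessing, and it follows from $\sum1/\psi\le1$ where that holds. For ordered partitions, each cell has at most $j$ strings with $N\le j$.

\textit{Part (b):} Take $\widehat P\propto1/G$ and $L=\lceil-\log_2\widehat P\rceil$.

\textit{Part (c):} Group the strings by $G$ modulo $M$, and order each cell by $G$. Then $N=\lceil G/M\rceil$.

\textit{Part (d):} Put $\zeta:=m^{n/M}$. Let cell $j$ be $\{\zeta^{j-1}\le G<\zeta^j\}$ for $1\le j\le M$, with the last string added to cell $M$. Cell $j$ has at most $1+(\zeta-1)\zeta^{j-1}$ elements, so $A\le1+(\zeta-1)G$. Now use $\zeta-1\le\zeta\ln\zeta$.
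\end{IEEEproof}

\begin{theorem}\label{th:range}
Let $P_n$ be distributions on $\X^n$, and suppose $\ln M_n\le H_\alpha(P_n)+o(n)$.
\begin{enumerate}
\item[(a)] If $M_n\to\infty$, the maps of Proposition~\ref{prop:convert} turn an asymptotically optimal solution of any of the five problems into one of any other.
\item[(b)] If $M_n\not\to\infty$ and the source is regular, tasks partitioning has no solution with redundancy $o(n)$, while the other four problems do.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{Part (a):} The maps turn $\psi$ into some $\psi'\le M_n+a_n\psi$, where $a_n=2(1+n\ln m)m^{n/M_n}=e^{o(n)}$. Since $(x+y)^\rho\le2^\rho(x^\rho+y^\rho)$,
\[
r(\psi')\le\max\{\ln M_n-H_\alpha(P_n),\ r(\psi)+\ln a_n\}+O(1)\le o(n).
\]
The matching lower bound was noted in Section~\ref{sec:problems}.

\textit{Part (b):} The sequence $M_n$ is constant along a subsequence, where Theorem~\ref{th:gap}(a) applies. For the other problems, start from $\widehat P=Q_n$ and use Proposition~\ref{prop:convert}(a)--(c), which do not involve the factor $m^{n/M}$.
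\end{IEEEproof}

\subsection{Price of Starting from a Guessing Function}
An optimal guessing function for the product of $P$ is also optimal for the product of $P^{(\beta)}\propto P^\beta$, for every $\beta>0$ (see \cite{Beirami}). A conversion that sees only the guessing function must return the same solution for all these sources. The next theorem determines the resulting loss.

\begin{theorem}\label{th:price}
Let the source be regular, let $G_n$ be optimal guessing functions, and let $M_n\to\infty$ with $\ln M_n=o(n)$.
\begin{enumerate}
\item[(a)] The partitions obtained from $G_n$ by Proposition~\ref{prop:convert} satisfy
\[
r(M_nA_n)\le\frac{n\ln m}{M_n}+\frac12\ln n+O(1).
\]
The codes and memoryless guessers obtained there satisfy $r\le\frac12\ln n+O(1)$.
\item[(b)] Suppose $P$ has a unique most likely letter. For every sequence of partitions into at most $M_n$ cells and every $\epsilon\in(0,1)$, there are $\beta>0$ and $C$ such that, under the product of $P^{(\beta)}$,
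\[
r(M_nA_n)\ge(1-\epsilon)\frac{n\ln m}{M_n}+\frac12\ln n-C\qquad\text{for infinitely many }n .
\]
For every sequence of codes or memoryless guessers, there are likewise $\beta$ and $C$ with $r\ge\frac12\ln n-C$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The averaging over sources in part (b) follows Rissanen's converse for universal coding \cite{Rissanen}. The term $\frac12\ln n$ for codes is the familiar cost of one unknown parameter (cf.\ \cite{YAV}); we include it for comparison with partitions.

\begin{IEEEproof}
\textit{Part (a):} As in \cite[Lem.~47]{PPV}, summing over unit slabs and using Lemma~\ref{lem:local}(a) gives
\[
G_n(x)Q_n(x)\le\sum_{y:S(y)\le S(x)}Q_n(y)e^{S(y)-S(x)}\le Cn^{-1/2}.
\]
By Proposition~\ref{prop:convert}, $Q_n\psi\le C\sqrt n\,m^{n/M_n}$ for the partitions and $Q_n\psi\le C\sqrt n$ in the other two cases. Apply the identity in \eqref{eq:holder}.

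\textit{Part (b):} We first bound the escort probability of a string of given rank. For any regular source, let $q(y)$ be the $Q_n$-probability of the string of rank $\lceil y\rceil$. We claim that, if $\sqrt n\le w=o(n)$, then for large $n$
\begin{equation}\label{eq:rank}
q(y)\ge\frac\eta y\quad\text{whenever }|\ln y-n\mu|\le2w,\qquad\text{where }\eta:=n^{-1/2}e^{-Cw^2/n}.
\end{equation}
By Lemma~\ref{lem:local}(b), there is $C_1$ such that $Q_n(B([s,s+T_0)))\ge n^{-1/2}e^{-C_1w^2/n}$ for all $|s|\le3w$. The point $s=\ln y-n\mu+\frac12\ln n+C_1w^2/n$ is in this range for large $n$. Each string of its slab has probability at most $e^{-n\mu-s}$, so the slab has at least $y$ strings. Each also has probability at least $e^{-n\mu-s-T_0}$, which proves \eqref{eq:rank}.

As $\beta$ goes from $0$ to $\infty$, the entropy of the escort of $P^{(\beta)}$ moves continuously from $\ln m$ to $0$. Thus every $\mu\in(0,\ln m)$ belongs to some regular source in the family, and it suffices to find a suitable $\mu$.

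By Lemma~\ref{lem:sort}(a) we may sort the partitions, for all $\beta$ at once. Let the cuts be at ranks $k_i$. Divide $[0,n\ln m]$ into $\lceil(1+\epsilon)M_n\rceil$ intervals of equal length $d$. Then
\[
d=(1+o(1))\frac{n\ln m}{(1+\epsilon)M_n}=o(n).
\]
Call an interval \emph{free} if its interior contains no $\ln k_i$. The union $U_n$ of the free intervals has length at least $\frac\epsilon{1+\epsilon}n\ln m$. Put $w:=\max\{\sqrt n,d\}$ and
\[
p_n(\mu):=\frac{\mathrm{Leb}(U_n\cap[n\mu-w,n\mu+w])}{2w}\in[0,1].
\]
By Fubini's theorem, $\int_0^{\ln m}p_n(\mu)d\mu\ge\mathrm{Leb}(U_n)/(2n)\ge c$ for large $n$. The reverse Fatou lemma gives $\mu\in(0,\ln m)$ with $\limsup p_n(\mu)>0$. Fix a corresponding source. For infinitely many $n$, at least $cw/d\ge c\sqrt n/d$ free intervals lie in $[n\mu-2w,n\mu+2w]$.

The cell with ranks in $(k_{i-1},k_i]$ has cost $(k_i-k_{i-1})^\rho\int_{k_{i-1}}^{k_i}q(y)^{1+\rho}dy$. If $[t,t+d]$ is one of these free intervals, then $(e^t,e^{t+d}]$ lies within a single $(k_{i-1},k_i]$. By \eqref{eq:rank}, it contributes at least
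\[
(e^{t+d}-e^t)^\rho\int_{e^t}^{e^{t+d}}(\eta/y)^{1+\rho}dy=\eta^{1+\rho}g(d),
\]
with $g$ as in \eqref{eq:g}. Since $g(d)\sim d^{1+\rho}$ as $d\to0$ and $g(d)\sim e^{\rho d}/\rho$ as $d\to\infty$, we have $g(d)\ge c\,d^{1+\rho}e^{\rho(1-\epsilon)d}$ for all $d>0$. By \eqref{eq:cost},
\[
e^{\rho r(M_nA_n)}\ge cM_n^\rho\frac{\sqrt n}d\,\eta^{1+\rho}g(d)\ge c\Big(\frac{M_nd}{\sqrt n}\Big)^\rho e^{\rho(1-\epsilon)d-Cw^2/n}.
\]
Here $M_nd\ge cn$ and $w^2/n\le1+o(d)$. As $(1-\epsilon)/(1+\epsilon)>1-2\epsilon$, this proves the bound for partitions with $2\epsilon$ in place of $\epsilon$, which suffices.

For codes and memoryless guessers, let $W_n(\mu):=\{x:|\ln G_n(x)-n\mu|\le\sqrt n\}$. Since $\sum_x1/\psi_n(x)\le1$, the integral over $\mu$ of $\sqrt n\sum_{x\in W_n(\mu)}1/\psi_n(x)$ is at most $2$. By Fatou's lemma, for some $\mu\in(0,\ln m)$ this quantity is bounded along a subsequence. For a corresponding source, integrating \eqref{eq:rank} with $w=\sqrt n$ over $0\le\ln y-n\mu\le\sqrt n-1$ gives $Q_n(W_n(\mu))\ge c$. Now apply \eqref{eq:holder}.
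\end{IEEEproof}

\begin{remark}
By Corollary~\ref{cor:thresholds}, $R_n(M_n)=O(1)+o(n/M_n)$ for each source in the family. Hence the bounds on partitions in Theorem~\ref{th:price} also hold for $r(M_nA_n)-R_n(M_n)$, the loss relative to the best partition.
\end{remark}

\begin{remark}
For constant $M\ge2$, the equivalence is not restored by taking the true optimal exponent as the benchmark. Let $P$ have a unique most likely letter. Take any sequence of partitions, sort them, and pass to a subsequence with limiting thresholds as in \eqref{eq:fixedlow}. If $t$ is the least positive threshold, then $\liminf(n\rho)^{-1}\ln\E[A^\rho]\ge t$ along it for every $\beta$, because $E(0)=0$. As $\beta\to\infty$ we have $E(t/2)\to\infty$, since entropy at least $t/2$ forces a fixed positive mass off the most likely letter. For large $\beta$, the thresholds $0,t/2,\ln m$ therefore achieve the smaller value $t/2$.
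\end{remark}

\section{Summary and Concluding Remarks}\label{sec:summary}
For non-uniform i.i.d.\ sources of full support and subexponentially many keys, tasks partitioning meets the R\'enyi bound in exponent exactly when $M_n\to\infty$, and up to a factor $1+o(1)$ exactly when $M_n/\sqrt n\to\infty$. Between these thresholds the redundancy is governed by the varentropy of the escort distribution. The equivalence of \cite{KSTKM} extends down to the first threshold. At a finer scale a guessing order is less informative than the source: when the most likely letter is unique and $1\ll M_n\ll\sqrt n$, knowing the source gives redundancy of order $n/M_n^2$, while knowing only the order guarantees no better than order $n/M_n$.

Two questions are left open. (a) \emph{Sources with memory}: Theorem~\ref{th:range}(a) covers them, but the proofs of Theorems~\ref{th:gap} and~\ref{th:price} use independence. (b) \emph{Rate of convergence}: we have not determined how fast the redundancy vanishes in Theorem~\ref{th:gap}(d).

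\begin{thebibliography}{99}
\bibitem{Campbell} L. L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Inform. Control}, vol.~8, 1965.
\bibitem{Arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Huleihel} W. Huleihel, S. Salamatian, and M. M\'edard, ``Guessing with limited memory,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{BL} C. Bunte and A. Lapidoth, ``Encoding tasks and R\'enyi entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1401.6338.
\bibitem{HS} M. K. Hanawal and R. Sundaresan, ``Guessing revisited: A large deviations approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{BHL} A. Bracher, E. Hof, and A. Lapidoth, ``Guessing attacks on distributed-storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; numbering as in arXiv:1701.01981.
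\bibitem{KSTKM} M. Ashok Kumar, A. Sunny, A. Thakre, A. Kumar, and G. Dinesh Manohar, ``Are guessing, source coding, and tasks partitioning birds of a feather?'' arXiv:2012.13707; also \emph{Entropy}, vol.~24, art.~1695, 2022.
\bibitem{LP} A. Lapidoth and C. Pfister, ``A method for the construction of optimal task encoders,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{ST} Y. Sakai and V. Y. F. Tan, ``Asymptotic expansions of smooth R\'enyi entropies and their applications,'' arXiv:2003.05545.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{PM} Y. Pomeau and P. Manneville, ``Intermittent transition to turbulence in dissipative dynamical systems,'' \emph{Commun. Math. Phys.}, vol.~74, 1980.
\bibitem{GLL} R. M. Gray, T. Linder, and J. Li, ``A Lagrangian formulation of Zador's entropy-constrained quantization theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
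\bibitem{Durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge Univ. Press, 2019.
\bibitem{Beirami} A. Beirami, R. Calderbank, M. Christiansen, K. Duffy, and M. M\'edard, ``A characterization of guesswork on swiftly tilting curves,'' arXiv:1801.09021.
\bibitem{Rissanen} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\bibitem{YAV} S. Yagli, Y. Altu\u{g}, and S. Verd\'u, ``Minimax R\'enyi redundancy,'' arXiv:1701.01103.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\end{thebibliography}

\end{document}
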